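\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Nop}{\mathsf{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Finite-sample validity of the unadjusted two-sided Smirnov test and Fisher's exact test in trials balanced within strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trials that are randomized within strata are often analyzed as two homogeneous samples. The theory of this practice is asymptotic, and for generalized linear models it shows that the Type I error can be too small or too large, depending on the model. We give a finite-sample theory for two-arm trials with independent responses and equal group sizes in each stratum. The main theorem states that the ordinary two-sided Kolmogorov--Smirnov two-sample test, with its classical critical values, never exceeds its nominal level. This holds for every sample size, level and number of strata, and for arbitrary response distributions. It holds under the weak null hypothesis that the two arms have the same distribution after averaging over the enrolled patients, and so it yields a distribution-free confidence band for the treatment effect on the quantile scale. When there is no treatment effect in any stratum, we also show that the exact conditional test of the unadjusted model is conservative for binary responses, where it is Fisher's test. It is exact for Poisson and known-variance normal responses, and anti-conservative for gamma and negative binomial responses. For designs that leave strata unbalanced, including minimization, we give two corrections that keep the finite-sample guarantee. The permutation test for the difference in means has no such guarantee, even under exact balance. The main proof rests on Lorentzian polynomials and Gurvits's form of the van der Waerden inequality.
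\end{abstract}

\section{Introduction}\label{sec:intro}

Most clinical trials use baseline covariates when they assign treatments. Permuted blocks within strata \cite{Zelen1974} equalize the two groups in every stratum each time a block is completed. Minimization \cite{Pocock1975} controls the margins of the covariates, and the designs of Hu and Hu \cite{Hu2012} control margins and strata together. The analysis, on the other hand, frequently leaves the covariates out \cite{Kahan2012}. It is then natural to ask whether the unadjusted test keeps its level.

Early answers were given by Green and Byar \cite{Green1978} for binary responses and by Gail \cite{Gail1988} for perfectly balanced studies. Asymptotic conservativeness under stratified designs is now known for the $t$-test \cite{Shao2010,Ma2015,Bugni2018}, the log-rank test \cite{Ye2020} and quantile regression \cite{Zhang2020}. Li, Ma, Qin and Hu \cite{Li2021}, whose paper is our starting point, treated the unadjusted Wald test in generalized linear models. When the within-stratum imbalances are bounded, they found this test to be asymptotically conservative in logistic regression, valid in Poisson regression and anti-conservative in the exponential model. Zhai and Hu \cite{Zhai2026} studied the multi-arm version. Under minimization, simulations show that size inflation can also be caused by the design \cite{Zhao2024}.

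These are large-sample results, and the approximation can be poor. With 48 strata and 200 patients, even the corrected test of \cite{Li2021} had a simulated size of 9.6\% at the 5\% level in the exponential model under stratified blocks. The usual remedy in small samples is an exact test, such as Fisher's test or a rank test. But the exactness of these tests is derived from the exchangeability of all responses given the assignments, and stratification on a prognostic factor destroys that exchangeability. A re-randomization test \cite{Simon2011} remains exact. It needs the covariates, however, and its guarantee does not cover treatment effects that vary between strata and cancel on average.

The aim of this paper is to find out whether a standard unadjusted test can be trusted in every finite sample and under every response model. We show that the two-sided Smirnov test can. For two independent samples of equal size, each made of independent observations, its statistic is stochastically largest in the classical i.i.d.\ continuous case, among all configurations in which the samples have the same average distribution (Theorem~\ref{thm:ks}). In a trial balanced within strata, the classical table therefore gives valid tests and confidence bands, however the responses and the treatment effects vary between strata. We also prove that the three cases of \cite{Li2021} persist at every sample size for exact conditional tests in such trials (Theorem~\ref{thm:glm}).

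The closest finite-sample results known to us concern one sample. Hoeffding \cite{Hoeffding1956} compared a sum of unequal Bernoulli variables with the binomial of the same mean. This controls a difference of empirical distribution functions at one fixed point. Bretagnolle \cite{Bretagnolle1981} bounded the one-sample Kolmogorov statistic of heterogeneous observations, with the loss of a constant factor in the tail bound. In the Gaussian limit, Theorem~\ref{thm:ks} reduces to a case of Anderson's inequality \cite{Anderson1955}. Randomization tests under a weak null hypothesis about means are studied in \cite{Sudijono2026}. We are not aware of an earlier exact comparison for the Smirnov statistic.

Our tools come from combinatorics. We use the Lorentzian polynomials of Br\"and\'en and Huh \cite{BH2020}, developed independently as completely log-concave polynomials in \cite{AOV2021}, and a coefficient inequality of Gurvits \cite{Gurvits2009}. Br\"and\'en, Leake and Pak \cite{BLP2023} combined these ideas to count contingency tables, and Stanley and Pitman \cite{Stanley2002} related one-sample band probabilities to volumes of polytopes. The new points are that a two-sample acceptance probability is Lorentzian in each arm separately, and that the level of the test in i.i.d.\ samples supplies exactly the hypothesis of Gurvits's inequality.

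Section~\ref{sec:ks} sets up the problem and states the main theorem. Section~\ref{sec:glm} treats common generalized linear models, and Section~\ref{sec:general} extends the main theorem to general response spaces. Section~\ref{sec:adjust} deals with unbalanced strata. Section~\ref{sec:examples} gives examples and counterexamples, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Appendix.

\section{Smirnov Test under Within-Stratum Balance}\label{sec:ks}

\subsection{Framework and Notations}

A trial enrolls $n$ patients. Patient $i$ belongs to stratum $x_i$, receives treatment $T_i\in\{0,1\}$ and has response $y_i$. Write $\mathcal X=(x_1,\dots,x_n)$ and $\mathcal T=(T_1,\dots,T_n)$. Let $n(s)$ be the number of patients in stratum $s$, and let $D_n(s)=\sum_{i:x_i=s}(2T_i-1)$ be its imbalance. We use two conditions.

\medskip
\noindent\textbf{Condition (A)} Given $(\mathcal X,\mathcal T)$, the responses are independent, and $y_i$ has distribution $F_{T_i,x_i}$.

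\smallskip
\noindent\textbf{Condition (B)} $D_n(s)=0$ for every stratum $s$.
\medskip

Condition (A) is the usual sampling model for covariate-adaptive randomization, with no restriction on the distributions $F_{t,s}$. It includes every generalized linear model
\begin{equation}\label{eq:glm}
\Ex[Y\mid T,X]=h(\mu+\delta T+\beta X).
\end{equation}
Condition (B) holds for stratified permuted blocks when all blocks are completed, for random halving of even strata, and for exactly matched pairs. Under (B), each arm has $m=n/2$ patients. Section~\ref{sec:adjust} explains what to do without (B).

All probabilities about the trial are conditional on $(\mathcal X,\mathcal T)$. The covariates thus need not be independent or identically distributed, and there may be as many as $n/2$ strata. Define the average response distribution of the enrolled patients under treatment $t$ by
\[
\bar F_t=\sum_s\frac{n(s)}{n}F_{t,s},\qquad t=0,1.
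\]
We consider the null hypotheses
\[
H_0:\ F_{1,s}=F_{0,s}\ \text{ for all } s,
\qquad\text{and}\qquad
\bar H_0:\ \bar F_1=\bar F_0 .
\]
In model \eqref{eq:glm}, $H_0$ is the hypothesis $\delta=0$. It implies the weak null hypothesis $\bar H_0$, which allows the treatment to help in some strata and harm in others.

\subsection{Working Model and Smirnov Test}

Denote the responses in arm 1 by $Y_1,\dots,Y_m$ and those in arm 0 by $Y'_1,\dots,Y'_m$. The working model regards each arm as an i.i.d.\ sample. The two-sided Smirnov statistic is
\begin{equation}\label{eq:K}
K=\sup_y|N_1(y)-N_0(y)|,\qquad
N_1(y)=\#\{i:Y_i\le y\},\quad N_0(y)=\#\{i:Y_i'\le y\}.
\end{equation}
For real $k$, let $G_m(k)$ be the probability that $K\ge k$ when all $2m$ observations are i.i.d.\ and continuous. For integers $k\ge1$, Gnedenko and Korolyuk \cite{GK1951} showed that
\[
G_m(k)=2\binom{2m}{m}^{-1}\sum_{j=1}^{\lfloor m/k\rfloor}(-1)^{j-1}\binom{2m}{m-jk}.
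\]
The classical test of level $\alpha$ rejects when $G_m(K)\le\alpha$.

\subsection{Main Results}

\begin{theorem}\label{thm:ks}
Let $Y_1,\dots,Y_m,Y_1',\dots,Y_m'$ be independent real random variables such that
\begin{equation}\label{eq:avg}
\sum_{i=1}^mP(Y_i\le y)=\sum_{i=1}^mP(Y_i'\le y)\qquad\text{for all }y .
\end{equation}
Then
\[
P(K\ge k)\le G_m(k)\qquad\text{for all }k .
\]
In particular, under Conditions (A)--(B) and $\bar H_0$, we have $P\{G_m(K)\le\alpha\}\le\alpha$ for every $m$ and every $\alpha\in(0,1)$.
\end{theorem}

Equality holds when all the distributions are the same and continuous. Hence the classical critical values are the smallest ones that are valid over $\bar H_0$.

\begin{remark}
The theorem cannot be proved by conditioning on the pooled responses, as one does for permutation tests. Take $m=2$ and two strata, one uniform on $(-1,1)$ and one uniform on $(-2,-1)\cup(1,2)$. Given pooled responses with one value below $-1$ and one above $1$, the event $K=2$ has probability $1/2$, whereas $G_2(2)=1/3$.
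\end{remark}

\begin{remark}
Only independence and \eqref{eq:avg} are used. Each completed block may have its own response distribution, so drift between blocks is allowed. Block effects that are random and shared by the two arms are covered under $H_0$ by conditioning on them.
\end{remark}

Because the theorem holds under the weak null hypothesis, it can be inverted without a model for the treatment effect. Let $\bar F_1^{-1}(\tau)=\inf\{y:\bar F_1(y)\ge\tau\}$ and
\[
Q(y)=\bar F_1^{-1}\{\bar F_0(y)\}.
\]
The shift function $Q(y)-y$ is the treatment effect at the quantile occupied by the control response $y$. Write $Y_{(j)}$ for the order statistics of arm 1, with $Y_{(j)}=-\infty$ for $j<1$ and $Y_{(j)}=\infty$ for $j>m$.

\begin{corollary}\label{cor:band}
Assume Conditions (A)--(B), and let $k$ be an integer with $G_m(k+1)\le\alpha<1$. With probability at least $1-\alpha$,
\[
Y_{(N_0(y)-k)}\le Q(y)\le Y_{(N_0(y)+k+1)}
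\qquad\text{for all $y$ with }0<\bar F_0(y)<1 .
\]
\end{corollary}

This is the band of Doksum and Sievers \cite{Doksum1976}, derived by them for i.i.d.\ samples. It needs no change in a trial balanced within strata.

\begin{remark}
The test detects alternatives at the usual rate. Let $\eta=\sup_y|\bar F_1(y)-\bar F_0(y)|$. Hoeffding's exponential inequality for the $2m$ indicators in $N_1(y)-N_0(y)$ gives $P(K\ge k)\ge1-\exp\{-(m\eta-k)^2/m\}$ when $m\eta>k$. The critical value $k$ is of order $\sqrt m$.
\end{remark}

\section{Exact Test Size under Common Models}\label{sec:glm}

Suppose now that the responses come from a one-parameter exponential family, with any dispersion or shape parameter known and common to all patients. Under $H_0$, stratum $s$ has its own natural parameter $\theta_s$, the same in both arms. The link function plays no role.

Let $S_1$ and $S_0$ be the response totals of the two arms, and put $U=S_1-S_0$. Under the working model with no treatment effect, the distribution of $U$ given $S_1+S_0=t$ is free of parameters. Call it $P^0_t$. The exact unadjusted test refers $U$ to $P_t^0$. It is the finite-sample counterpart of the Wald test in \cite{Li2021}. Let $P_t$ be the true conditional distribution.

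\begin{theorem}\label{thm:glm}
Assume Conditions (A)--(B) and $H_0$. For every $m$, every possible total $t$ and every $u>0$:
\begin{enumerate}
\item[(i)] $P_t(|U|\ge u)\le P^0_t(|U|\ge u)$ for Bernoulli responses;
\item[(ii)] $P_t(|U|\ge u)= P^0_t(|U|\ge u)$ for Poisson and normal responses;
\item[(iii)] $P_t(|U|\ge u)\ge P^0_t(|U|\ge u)$ for gamma and negative binomial responses.
\end{enumerate}
The inequalities are strict if the $\theta_s$ of the enrolled strata are not all equal and $0<P_t^0(|U|\ge u)<1$. The same comparisons hold for the one-sided events $\{U\ge u\}$.
\end{theorem}

The proof is elementary. It uses the known log-concavity or log-convexity of heterogeneous convolutions relative to homogeneous ones; see Yu \cite{Yu2009}.

\subsection{Logistic Regression}

For binary responses the exact test is Fisher's test on the pooled $2\times2$ table. By (i), it keeps its level at every sample size, even conditionally on the number of events. This applies to the two-sided test at any level, and to the one-sided test at any level below $1/2$.

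\subsection{Poisson and Linear Regression}

The binomial test for comparing two Poisson totals has exactly its nominal conditional distribution. So does the $z$-test for normal responses with known variance. Omitting the covariates has no effect on the size of these tests.

\subsection{Exponential Model}

For exponential responses the exact test refers $S_1/S_0$ to the $F_{2m,2m}$ distribution. By (iii), the two-sided test exceeds its level for every $\alpha\in(0,1)$ as soon as two strata differ. The Smirnov test remains valid in the same trial.

If model \eqref{eq:glm} has gamma responses and the log link, then $Q(y)=e^\delta y$. Applying Corollary~\ref{cor:band} at and just below the order statistics $Y'_{(j)}$ of arm 0 gives
\[
P\left\{\max_{k<j\le m}\log\frac{Y_{(j-k)}}{Y'_{(j)}}\ \le\ \delta\ \le\
\min_{1\le j\le m-k}\log\frac{Y_{(j+k)}}{Y'_{(j)}}\right\}\ge1-\alpha .
\]
This interval uses neither the covariates nor the shape parameter.

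\section{General Results with Nested Response Categories}\label{sec:general}

Theorem~\ref{thm:ks} is a case of a principle that applies on any measurable response space. A family $\mathcal A$ of sets is \emph{laminar} if any two of its members are nested or disjoint. Half-lines form such a family. So do the nodes of a hierarchical classification, the cells of a fixed recursive partition of a multivariate response, and the sets $\{\text{failure from cause $c$ by time $y$}\}$ for competing risks. Let $N_1(A)$ and $N_0(A)$ count the responses of the two arms that lie in $A$.

\begin{theorem}\label{thm:laminar}
Let $\mathcal A$ be a fixed finite laminar family of measurable sets, let $k_A\ge0$ be fixed integers, and define the rejection event
\[
R=\{|N_1(A)-N_0(A)|>k_A\text{ for some }A\in\mathcal A\}.
\]
Suppose that $Y_1,\dots,Y_m,Y_1',\dots,Y_m'$ are independent, and that the average distribution of the $Y_i$ equals that of the $Y_i'$. Then
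\[
P(R)\le\sup_H P_H(R),
\]
where under $P_H$ all $2m$ observations are i.i.d.\ with distribution $H$.
\end{theorem}

Thus any test of this form that has level $\alpha$ under the working model also has level $\alpha$ under Conditions (A)--(B) and $\bar H_0$. The sets and thresholds must not depend on the responses.

\section{Adjusted Tests for Unbalanced Strata}\label{sec:adjust}

A sequential design usually ends with some imbalance. Put $\Delta_n=\sum_s|D_n(s)|$. In each stratum, call the last $|D_n(s)|$ patients of the larger group \emph{surplus}. Let $\hat F_1$ and $\hat F_0$ be the empirical distribution functions of the two complete arms, which we assume to be nonempty, and let $m^*=\lceil n/2\rceil$.

\begin{theorem}\label{thm:any}
Assume Condition (A) only.
\begin{enumerate}
\item[(i)] If $\Delta_n<n$, then Theorems~\ref{thm:ks}--\ref{thm:laminar} and Corollary~\ref{cor:band} apply to the $n-\Delta_n$ patients who are not surplus, with $\bar F_t$ averaged over those patients.
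\item[(ii)] Under $\bar H_0$ for the whole trial, the $p$-value
\[
p_{adj}=G_{m^*}\Big(m^*\sup_y|\hat F_1(y)-\hat F_0(y)|-2\Delta_n\Big)
\]
satisfies $P(p_{adj}\le\alpha)\le\alpha$ for every $n$ and every $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

In (ii), $\Delta_n$ may be replaced by any upper bound. With permuted blocks of size $b$ in $J$ strata we have $\Delta_n\le Jb/2$, so no covariate data are needed. The correction is negligible beside the critical value when $\Delta_n=o_P(\sqrt n)$. This includes every design with a fixed number of strata and within-stratum imbalances that are bounded in probability.

Under minimization with the squared imbalance measure, i.i.d.\ covariates and a fixed number of strata, $\Delta_n$ is of order $\sqrt n$ \cite{HuZhang2020}. Then (i) is the better choice: it gives a test of $H_0$ that is valid in finite samples and sets aside a fraction $O_P(n^{-1/2})$ of the patients. Both corrections are costly if many strata contain only one or two patients.

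\section{Examples and Counterexamples}\label{sec:examples}

\subsection{Size of the Smirnov and $F$ Tests}

The following values are calculated directly. Take $m=20$. At the 5\% level the Smirnov test rejects when $K\ge9$, and $G_{20}(9)=3.35\%$. By Theorem~\ref{thm:ks}, this is the largest size over all balanced stratifications and all response distributions in $\bar H_0$.

The test can be very conservative. With two equal strata whose continuous responses lie in disjoint intervals, its size under $H_0$ is $1-\{1-G_{10}(9)\}^2=0.04\%$.

For comparison, take exponential responses and let the mean of one matched pair tend to infinity. The size of the 5\% $F$ test tends to $2/(1+c)\approx70\%$, where $c\approx1.875$ is its upper critical value.

\subsection{Tests without the Guarantee}

One might expect every reasonable permutation test to survive stratification. This is false for the most familiar one.

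\begin{proposition}\label{prop:perm}
For every $\alpha_0\in(0,1)$ there are a level $\alpha<\alpha_0$ and a trial with two strata, satisfying Conditions (A)--(B) and $H_0$, in which the unstratified two-sided permutation test for the difference in means has size greater than $\alpha$.
\end{proposition}

The excess in our construction is small, but it rules out an analogue of Theorem~\ref{thm:ks} for that test.

The stochastic ordering in Theorem~\ref{thm:ks} also needs the absolute value in \eqref{eq:K}. Take $m\ge2$ matched pairs with continuous responses in disjoint intervals. Under $H_0$, the event $\sup_y\{N_1(y)-N_0(y)\}\ge1$ has probability $1-2^{-m}$, which exceeds its i.i.d.\ value $m/(m+1)$. This example concerns a level above $1/2$ and does not settle the one-sided test at conventional levels.

\section{Conclusions}\label{sec:conclusion}

In a two-arm trial with independent responses and balanced strata, the validity of an unadjusted parametric test depends on the response family at every sample size. The validity of the two-sided Smirnov test does not. Its classical critical values control the Type I error for all response distributions, even under the weak null hypothesis, and they give a simultaneous confidence band for the shift function.

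The results have limits. Without exact balance, our guarantees need one of the corrections in Theorem~\ref{thm:any}. The hypothesis $\bar H_0$ and the function $Q$ refer to the covariate mix of the enrolled patients, not to a larger population. The unadjusted tests can also lose much power when the strata are strongly prognostic, so adjustment remains advisable when it is feasible.

We have not settled unequal allocation ratios, Fisher's test under the weak null hypothesis, or the Wilcoxon, log-rank and one-sided Smirnov tests at conventional levels. Our proof needs an acceptance region that is symmetric in the arms and has the exchange property of Lemma~\ref{lem:exchange}, and it does not apply to these cases.

\section*{Appendix: Proofs}

We prove Theorem~\ref{thm:laminar} first, by way of four lemmas, and then deduce Theorem~\ref{thm:ks} and the remaining statements.

\subsection*{Facts about Lorentzian polynomials}

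For $a\in\mathbb Z_{\ge0}^d$ write $z^a=\prod_jz_j^{a_j}$ and $a!=\prod_ja_j!$. Let $e_1,\dots,e_d$ be the unit vectors, and let $\Nop$ be the linear operator on polynomials with $\Nop(z^a)=z^a/a!$.

A set $M\subset\mathbb Z^d$ is \emph{M-convex} if, whenever $\gamma,\gamma'\in M$ and $\gamma_i>\gamma_i'$, there is $j$ with $\gamma_j<\gamma'_j$ and $\gamma-e_i+e_j\in M$. This property is invariant under translation.

A homogeneous polynomial of degree $r$ with nonnegative coefficients is \emph{Lorentzian} if its support is M-convex and the Hessian of each of its partial derivatives of order $r-2$ has at most one positive eigenvalue. The zero polynomial and all linear forms with nonnegative coefficients are included. We use the following results of Br\"and\'en and Huh \cite{BH2020}.

\begin{enumerate}
\item[(L1)] If $M\subset\mathbb Z^d_{\ge0}$ is M-convex, then $\Nop(\sum_{a\in M}z^a)$ is Lorentzian (Theorem 3.10).
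\item[(L2)] If $\Nop(g_1)$ and $\Nop(g_2)$ are Lorentzian, so is $\Nop(g_1g_2)$ (Corollary 3.8).
\item[(L3)] If $f$ is Lorentzian, so are its partial derivatives, and so is $x\mapsto f(Bx)$ for every matrix $B$ with nonnegative entries (Theorem 2.10 and Corollary 2.11).
\item[(L4)] A nonzero Lorentzian polynomial $f$ is log-concave on the positive orthant (Theorem 2.30). By homogeneity and continuity, if its degree is $r\ge1$, then $f^{1/r}$ is concave on the nonnegative orthant.
\end{enumerate}

\subsection*{Four lemmas}

\begin{lemma}\label{lem:exchange}
Let $\mathcal A$ be a laminar family of subsets of $\{1,\dots,d\}$ that contains all singletons, and let $k_A\ge0$ be integers. Write $\gamma(A)=\sum_{j\in A}\gamma_j$. Then
\[
M=\Big\{\gamma\in\mathbb Z^d:\ \sum_j\gamma_j=0,\ \ |\gamma(A)|\le k_A\text{ for all }A\in\mathcal A\Big\}
\]
is finite and M-convex, and $M=-M$.
\end{lemma}

\begin{proof}
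Only M-convexity needs proof. Ordered by inclusion, the nonempty members of $\mathcal A$ and the full set form a rooted tree. Its leaves are the singletons, and every other node is partitioned by its children.

Let $\gamma,\gamma'\in M$ and $\eta=\gamma-\gamma'$, with $\eta_i>0$. Starting from $\{i\}$, move up to the first node $B$ with $\eta(B)\le0$. Such a node exists because $\eta$ sums to zero. The child of $B$ containing $i$ has a positive value of $\eta$, so another child has a negative value. From that child, move down through nodes with negative values until a leaf $\{j\}$ is reached.

Every node containing $i$ but not $j$ has $\eta\ge1$, and every node containing $j$ but not $i$ has $\eta\le-1$. Hence $(\gamma-e_i+e_j)(A)$ lies between $\gamma(A)$ and $\gamma'(A)$ for every $A\in\mathcal A$. So $\gamma-e_i+e_j\in M$, and $\gamma_j<\gamma_j'$.
\end{proof}

Fix such a set $M$. For vectors $u_1,\dots,u_m,v_1,\dots,v_m\in\mathbb R_{\ge0}^d$, define
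\[
V(u_1,\dots,u_m;v_1,\dots,v_m)
=\sum_{\substack{j_1,\dots,j_m\\ l_1,\dots,l_m}}
I\Big\{\sum_{i=1}^m(e_{j_i}-e_{l_i})\in M\Big\}\prod_{i=1}^m u_{i,j_i}\,v_{i,l_i},
\]
where all the indices $j_i,l_i$ range over $\{1,\dots,d\}$. If the arguments are probability vectors, $V$ is the probability that the difference of the two count vectors lies in $M$, for independent observations with these distributions.

The function $V$ is linear in each argument and symmetric within each group of $m$ arguments. Since $M=-M$, it is also unchanged when the two groups are interchanged. We write $u^{[m]}$ for $m$ copies of $u$.

\begin{lemma}\label{lem:lorentz}
For any $v_1,\dots,v_m\in\mathbb R^d_{\ge0}$, the polynomial $z\mapsto V(z^{[m]};v_1,\dots,v_m)$ is Lorentzian.
\end{lemma}

\begin{proof}
Define $w(b)$ by $\prod_{i=1}^m\langle v_i,z\rangle=\sum_bw(b)z^b$, and put
\[
c(a)=\sum_bw(b)\,I\{a-b\in M\},\qquad a\in\mathbb Z^d .
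\]
Then $c(a)=0$ unless $\sum_ja_j=m$. Grouping the terms of $V$ by their count vectors gives
\begin{equation}\label{eq:Vc}
V(z^{[m]};v_1,\dots,v_m)=m!\sum_{a\ge0}c(a)\frac{z^a}{a!}.
\end{equation}
Choose $\kappa\in\mathbb Z_{\ge0}^d$ with $M+\kappa\subset\mathbb Z^d_{\ge0}$, and let
\[
g(z)=\Big(\sum_{\gamma\in M}z^{\gamma+\kappa}\Big)\prod_{i=1}^m\langle v_i,z\rangle
=\sum_{a\ge-\kappa}c(a)z^{a+\kappa}.
\]
The image of the first factor under $\Nop$ is Lorentzian by (L1). Each linear factor is Lorentzian and is fixed by $\Nop$. So $\Nop(g)$ is Lorentzian by (L2), and $\partial^\kappa\Nop(g)$ is Lorentzian by (L3).

The derivative $\partial^\kappa$ sends $z^{a+\kappa}/(a+\kappa)!$ to $z^a/a!$ if $a\ge0$, and to zero otherwise. Thus $m!\,\partial^\kappa\Nop(g)$ is the right side of \eqref{eq:Vc}.
\end{proof}

The next lemma is due to Gurvits \cite{Gurvits2009}. We include his short argument.

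\begin{lemma}\label{lem:gurvits}
Let $q(x_1,\dots,x_m)$ be Lorentzian of degree $m$, and let $c\ge0$. If $q(x)\ge c\,x_1\cdots x_m$ for all positive $x$, then the coefficient of $x_1\cdots x_m$ in $q$ is at least $c\,m!/m^m$.
\end{lemma}

\begin{proof}
We may assume $c>0$, and we use induction on $m$. The case $m=1$ is clear. For $m\ge2$, the polynomial
\[
\tilde q(x_1,\dots,x_{m-1})=\partial_mq(x_1,\dots,x_{m-1},0)
\]
is Lorentzian by (L3). Fix positive $x_1,\dots,x_{m-1}$, and put $\varphi(t)=q(x_1,\dots,x_{m-1},t)$ and $C=c\,x_1\cdots x_{m-1}$. Then $\varphi(t)\ge Ct$ for $t>0$. We claim that
\begin{equation}\label{eq:step}
\varphi'(0)\ge C\Big(\frac{m-1}{m}\Big)^{m-1}.
\end{equation}
If $\varphi(0)=0$, this follows by letting $t\downarrow0$. If $\varphi(0)>0$, then by (L4) the function $\varphi^{1/m}$ lies below its tangent at zero, so
\[
Ct\le\varphi(t)\le\varphi(0)\Big\{1+\frac{t\varphi'(0)}{m\varphi(0)}\Big\}^m\qquad(t>0).
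\]
This forces $\varphi'(0)>0$, and the choice $t=m\varphi(0)/\{(m-1)\varphi'(0)\}$ gives \eqref{eq:step}.

Hence $\tilde q$ satisfies the hypothesis with the constant $c\{(m-1)/m\}^{m-1}$. Its coefficient of $x_1\cdots x_{m-1}$ is the coefficient we seek. By induction, this is at least
\[
c\Big(\frac{m-1}{m}\Big)^{m-1}\frac{(m-1)!}{(m-1)^{m-1}}=c\,\frac{m!}{m^m}.\qedhere
\]
\end{proof}

The last lemma converts the level of the test in i.i.d.\ samples into the hypothesis of Lemma~\ref{lem:gurvits}. Let
\[
c_0=\min_pV(p^{[m]};p^{[m]}),
\]
where the minimum is over probability vectors $p\in\mathbb R^d$.

\begin{lemma}\label{lem:capacity}
Let $f_1,\dots,f_m,g_1,\dots,g_m$ be probability vectors with $\sum_if_i=\sum_ig_i$. For positive $x,y\in\mathbb R^m$, put $u(x)=m^{-1}\sum_ix_if_i$ and $v(y)=m^{-1}\sum_iy_ig_i$. Then
\[
V\{u(x)^{[m]};v(y)^{[m]}\}\ge c_0\prod_{i=1}^mx_iy_i .
\]
\end{lemma}

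\begin{proof}
Write $u=u(x)$, $v=v(y)$ and $r_j=\sqrt{u_jv_j}$. We have
\[
V(u^{[m]};v^{[m]})=\sum_{a,b}W_{ab}\,u^av^b,
\qquad W_{ab}=\frac{(m!)^2}{a!\,b!}I\{a-b\in M\},
\]
where $a$ and $b$ range over the count vectors with sum $m$. Since $W_{ab}=W_{ba}$ and $u^av^b+u^bv^a\ge2r^{a+b}$, homogeneity gives
\begin{equation}\label{eq:sym}
V(u^{[m]};v^{[m]})\ge V(r^{[m]};r^{[m]})\ge c_0\Big(\sum_jr_j\Big)^{2m}.
\end{equation}

Let $\pi=m^{-1}\sum_if_i=m^{-1}\sum_ig_i$. If $\pi_j=0$, then $f_{ij}=g_{ij}=0$ for all $i$, and we omit this index. For every other $j$, the numbers $f_{ij}/(m\pi_j)$ sum to one over $i$, and so do the numbers $g_{ij}/(m\pi_j)$. The weighted arithmetic--geometric mean inequality gives
\[
u_j\ge\pi_j\prod_ix_i^{f_{ij}/(m\pi_j)},\qquad
v_j\ge\pi_j\prod_iy_i^{g_{ij}/(m\pi_j)}.
\]
Applying it again, now with the weights $\pi_j$, we obtain
\[
\sum_jr_j\ge\sum_j\pi_j\prod_i\big(x_i^{f_{ij}}y_i^{g_{ij}}\big)^{1/(2m\pi_j)}
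\ge\prod_j\prod_i\big(x_i^{f_{ij}}y_i^{g_{ij}}\big)^{1/(2m)}
=\prod_i(x_iy_i)^{1/(2m)}.
\]
Substituting this in \eqref{eq:sym} completes the proof.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:laminar}}]
Label the nonempty atoms of the algebra generated by $\mathcal A$ as $1,\dots,d$, and replace each observation by its atom. Then $\mathcal A$ becomes a laminar family on $\{1,\dots,d\}$. Add each missing singleton with the threshold $m$, which does not change $R$. Let $M$ be as in Lemma~\ref{lem:exchange}, and let $f_i$ and $g_i$ be the distributions of $Y_i$ and $Y_i'$. Then
\[
1-P(R)=V(f_1,\dots,f_m;g_1,\dots,g_m),\qquad 1-\sup_HP_H(R)=c_0 .
\]

Fix a positive vector $y$. By Lemma~\ref{lem:lorentz} and (L3), the polynomial $x\mapsto V\{u(x)^{[m]};v(y)^{[m]}\}$ is Lorentzian. By multilinearity and symmetry, its coefficient of $x_1\cdots x_m$ is
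\[
\frac{m!}{m^m}\,V\{f_1,\dots,f_m;v(y)^{[m]}\}.
\]
Lemmas~\ref{lem:capacity} and~\ref{lem:gurvits} therefore give
\begin{equation}\label{eq:half}
V\{f_1,\dots,f_m;v(y)^{[m]}\}\ge c_0\,y_1\cdots y_m\qquad\text{for all positive }y .
\end{equation}

The left side of \eqref{eq:half} equals $V\{v(y)^{[m]};f_1,\dots,f_m\}$. It is Lorentzian in $y$, again by Lemma~\ref{lem:lorentz} and (L3). Its coefficient of $y_1\cdots y_m$ is $(m!/m^m)V(f_1,\dots,f_m;g_1,\dots,g_m)$. A second application of Lemma~\ref{lem:gurvits} gives $V(f_1,\dots,f_m;g_1,\dots,g_m)\ge c_0$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ks}}]
It suffices to consider integers $k\ge1$. Let $B_1\subset B_2\subset\cdots$ be finite sets whose union is the set of rationals, and let
\[
R_l=\Big\{\max_{y\in B_l}|N_1(y)-N_0(y)|>k-1\Big\}.
\]
The functions $N_t$ are integer-valued and right-continuous, so $R_l$ increases to $\{K\ge k\}$. The half-lines $(-\infty,y]$, $y\in B_l$, form a laminar family. By Theorem~\ref{thm:laminar},
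\[
P(R_l)\le\sup_HP_H(R_l)\le\sup_HP_H(K\ge k).
\]
An i.i.d.\ sample from $H$ can be obtained by applying $H^{-1}$ to i.i.d.\ uniform variables. Its counts at $y$ are then the counts of the uniform variables at $H(y)$. Hence $P_H(K\ge k)\le G_m(k)$, and we let $l\to\infty$.

Under Conditions (A)--(B), each arm contains $n(s)/2$ patients from stratum $s$. The average distribution in arm $t$ is thus $\bar F_t$, and $\bar H_0$ gives \eqref{eq:avg}. If $k$ is the least integer with $G_m(k)\le\alpha$, then $P\{G_m(K)\le\alpha\}=P(K\ge k)\le\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:band}}]
Let $\xi_1,\dots,\xi_m$ be independent uniform variables on $(0,1)$, independent of the data, and put
\[
Z_i=\bar F_1(Y_i-)+\xi_i\{\bar F_1(Y_i)-\bar F_1(Y_i-)\}.
\]
For an independent, uniformly chosen index $I$, the variable $Y_I$ has distribution $\bar F_1$. By the randomized probability integral transform, $Z_I$ is uniform and $Y_I=\bar F_1^{-1}(Z_I)$ almost surely. So the average distribution of the $Z_i$ is uniform, and $Y_i=\bar F_1^{-1}(Z_i)$ almost surely for each $i$. Construct $Z_i'$ from $Y_i'$ and $\bar F_0$ in the same way, with new uniform variables.

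By Theorem~\ref{thm:ks}, with probability at least $1-\alpha$,
\[
\big|\#\{i:Z_i\le\tau\}-\#\{i:Z_i'\le\tau\}\big|\le k\qquad\text{for all }\tau .
\]
Take $\tau=\bar F_0(y)\in(0,1)$. The second count is then $N_0(y)$. Thus at least $N_0(y)-k$ of the $Z_i$, and at most $N_0(y)+k$ of them, are less than or equal to $\tau$. Applying the nondecreasing function $\bar F_1^{-1}$ gives both inequalities.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:glm}}]
By (B) and $H_0$, the two arms have the same list $\theta_1,\dots,\theta_m$ of natural parameters, with any known dispersion absorbed into them. So $S_1$ and $S_0$ are i.i.d. Let $\Ex_0$ refer to $m$ i.i.d.\ observations with some parameter $\theta_0$. Relative to the distribution of their sum, $S_1$ has a density proportional to $e^{-\theta_0s}r(s)$, where
\[
r(s)=\Ex_0\Big[\exp\Big(\sum_i\theta_iY_i\Big)\ \Big|\ \sum_iY_i=s\Big].
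\]
It follows that $P_t$ has a density with respect to $P_t^0$ that is proportional to
\[
\rho(u)=r\Big(\frac{t+u}{2}\Big)\,r\Big(\frac{t-u}{2}\Big).
\]
If all $\theta_i$ are equal, then $P_t=P_t^0$. Assume that they are not, and put $\lambda_i=e^{\theta_i}$.

For Bernoulli responses, $r(s)$ is the elementary symmetric polynomial of degree $s$ in $\lambda_1,\dots,\lambda_m$, divided by $\binom ms$. It is strictly log-concave by Newton's inequalities \cite[Theorem 51]{HLP}.

For Poisson responses, the conditional distribution is multinomial, and $r(s)=(m^{-1}\sum_i\lambda_i)^s$. For normal responses, the residuals are independent of the sum, and $r(s)$ is proportional to $\exp(sm^{-1}\sum_i\theta_i)$. In both cases $\rho$ is constant.

For gamma responses with shape $\nu$, the observations given their sum $s$ are distributed as $sW$, where $W$ is Dirichlet$(\nu,\dots,\nu)$. For negative binomial responses with size $\nu$, they are multinomial with $s$ trials and the random cell probabilities $W$. Respectively,
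\[
r(s)=\Ex\exp\Big(s\sum_i\theta_iW_i\Big),\qquad
r(s)=\Ex\exp\Big(s\log\sum_i\lambda_iW_i\Big).
\]
Each is the moment generating function of a nondegenerate variable, so each is strictly log-convex.

The function $\log\rho$ is even. On the support of $P_t^0$, it is therefore strictly decreasing in $|u|$ in case (i), and strictly increasing in $|u|$ in case (iii). Now
\[
P_t(|U|\ge u)-P_t^0(|U|\ge u)
=\frac{\operatorname{Cov}_{P_t^0}\big(\rho(U),\,I\{|U|\ge u\}\big)}{\Ex_{P_t^0}\,\rho(U)} .
\]
Both arguments of the covariance are monotone functions of $|U|$. The covariance thus has the asserted sign, and it is nonzero if the indicator is nondegenerate. Finally, $P_t$ and $P_t^0$ are symmetric about zero, so each one-sided probability is half of the two-sided one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:any}}]
The set of surplus patients is determined by $(\mathcal X,\mathcal T)$. The other patients therefore satisfy Conditions (A)--(B), which proves (i).

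For (ii), let $m(s)=\{n(s)-|D_n(s)|\}/2$ and $m=\sum_sm(s)$. Then $m^*-m=\lceil\Delta_n/2\rceil\le\Delta_n$. If $m^*>m$, add to the $m$ non-surplus responses of arm $t$ a further $m^*-m$ independent auxiliary variables, each with distribution
\[
\frac1{m^*-m}\sum_s\Big\{\frac{m^*n(s)}{n}-m(s)\Big\}F_{t,s}.
\]
The weights are nonnegative because $m(s)\le n(s)/2$, and they sum to one. The augmented sample has size $m^*$ and average distribution $\bar F_t$. Under $\bar H_0$, Theorem~\ref{thm:ks} applies to the Smirnov statistic $K^*$ of the two augmented samples.

Let $n_t$ be the actual size of arm $t$, so that $n_t-m\le\Delta_n$. The actual and augmented samples share $m$ observations. Their empirical distribution functions therefore differ by at most
\[
1-\frac{m}{\max(n_t,m^*)}\le\frac{\Delta_n}{m^*}.
\]
Hence $m^*\sup_y|\hat F_1(y)-\hat F_0(y)|-2\Delta_n\le K^*$. Since $G_{m^*}$ is nonincreasing, $p_{adj}\ge G_{m^*}(K^*)$, and (ii) follows.
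\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:perm}}]
Choose an even $L\ge4$ with $7\cdot2^{-L}<\alpha_0$. The first stratum has $L/2$ patients in each arm. With probability $\eta$, a response in this stratum is uniform on $(0,1)$, and we call it small. Otherwise it is uniform on $(-2,-1)\cup(1,2)$. The second stratum has $m-L/2$ patients in each arm, all with response zero.

Number the nonzero responses by increasing absolute value, and put $\tau_i=(2T_i-1)\operatorname{sign}(y_i)$. The test statistic is proportional to $\big|\sum_{i\le L}\tau_i|y_i|\big|$. Let
\[
E=\{\tau\in\{-1,1\}^L:\ \tau_3=\dots=\tau_L=1,\ (\tau_1,\tau_2)\ne(-1,-1)\}.
\]
Almost surely, the three smallest subset sums of the $|y_i|$ are $0$, $|y_1|$ and $|y_2|$. So the six vectors in $E\cup(-E)$ give strictly larger statistics than all other sign vectors.

Under a uniformly random split of the $2m$ responses into two equal groups, each sign vector has probability $2^{-L}+o(1)$ as $m\to\infty$, uniformly in the data. Hence the permutation $p$-value is at most $6\cdot2^{-L}+o(1)$ whenever the observed $\tau$ lies in $E\cup(-E)$.

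The true probability of that event does not depend on $m$. Given that at most one response is small, $\tau$ is uniform on $\{-1,1\}^L$. Given that exactly two are small, $\tau_3,\dots,\tau_L$ are independent fair signs, independent of $(\tau_1,\tau_2)$, and
\[
P(\tau_1=\tau_2=-1)=\frac{(L/2)(L/2-1)}{L(L-1)}=\frac14-\frac1{4(L-1)} .
\]
Exactly two responses are small with probability $\binom L2\eta^2+O(\eta^3)$, and more than two with probability $O(\eta^3)$. By the symmetry of the arms,
\[
P\{\tau\in E\cup(-E)\}=2^{-L}(6+L\eta^2)+O(\eta^3).
\]
Fix $\eta>0$ so small that this probability lies strictly between $6\cdot2^{-L}$ and $7\cdot2^{-L}$. Take $\alpha$ strictly between $6\cdot2^{-L}$ and this probability. For all large $m$, the test rejects whenever $\tau\in E\cup(-E)$, so its size exceeds $\alpha$.
\end{proof}

\end{document}
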